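\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\spow}[2]{\left\lfloor #1\right\rceil^{#2}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Fl}{\underline{F}}
\newcommand{\Fc}{\hat{F}}
\newcommand{\Fm}{\bar{F}}
\newcommand{\cost}{\mathcal{T}}
\newcommand{\man}{\mathcal{B}}
\newcommand{\xh}{x_{\rm h}}
\newcommand{\vh}{v_{\rm h}}
\newcommand{\ah}{a_{\rm h}}
\newcommand{\tp}{t_{\rm p}}
\newcommand{\tz}{t_{\rm z}}
\newcommand{\xz}{x_{\rm z}}
\newcommand{\tb}{t_{\rm b}}
\newcommand{\xb}{x_{\rm b}}
\newcommand{\te}{{\tau_{\rm e}}}

\title{Exact Jerk-Limited Replanning: The Fastest Approach to a Target\\ from Any Feasible State by One Convex Program}
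\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a target or a speed restriction changes during a motion, a new velocity profile must be planned from whatever speed and acceleration the system has at that moment. A jerk limit makes this problem nonconvex. We show that it is nevertheless solved exactly by one convex program. The setting is minimum-time forward motion along one coordinate, ending at rest, with constant bounds on acceleration and jerk and any continuous, positive, position-dependent upper speed limit. The initial speed and acceleration are arbitrary, and feasibility is decided by testing a single explicit manoeuvre. From a moving state, the natural convex relaxation can return a profile that cannot be executed, even when the problem is feasible. We repair it with two explicit pointwise bounds on the squared speed. One of them can exclude feasible motions, but never the optimal one. The resulting program has a unique minimizer, which is the profile of the unique time-optimal motion and the limit of solutions of finite second-order cone programs. If the initial speed is positive and no emergency stop is forced, the profile-anchored controller of S\ae tre and Pedersen, with a converged rejection loop and a sufficiently large gain, executes this profile exactly under an unknown input gain and load.
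\end{abstract}

\section{Introduction}

A motion planned before departure starts from a convenient state. A motion planned on the way does not. A train may learn of a speed restriction when it is almost too late to brake, and an elevator may be sent to another floor while it is decelerating. One then wants to know whether the new task can be met within the limits and, if so, how to meet it in the least time.

Let $x\in[0,S]$ be the distance travelled, $v$ the speed and $F(x)=\frac12v^2$. The acceleration is $F'$ and the travel time is $\int dx/\sqrt{2F}$, so planning under speed and acceleration limits is convex in $F$ \cite{verscheure,lipp}. The jerk, however, is $F''\sqrt{2F}$, and a limit
\begin{equation}
 j_-\le F''\sqrt{2F}\le j_+,\qquad j_-<0<j_+,
 \label{eq:jerk}
\end{equation}
is not convex.

S\ae tre and Pedersen \cite{pacer} recently showed that $F$ can also serve as the basis of a feedback law. Their controller, PACER, follows a profile exactly under an unknown gain and load, and can switch without a transient to a new profile that matches the current speed and acceleration. Its performance after the switch is therefore that of the plan. To keep the planning convex, they replace \eqref{eq:jerk} by a constant bound on $|F''|$. This forces $F$ to vanish quadratically at the target, so the arrival time is infinite, and it rejects tasks that can in fact be met.

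Consolini and Locatelli \cite{cl} observed that the nonconvex factor in \eqref{eq:jerk} is the integrand of the travel time. Their relaxation of a spatially sampled problem has the continuous form
\begin{equation}
 \cost(F):=\int_0^S\max\Bigl\{\frac{1}{\sqrt{2F}},\ \frac{F''}{j_+},\ \frac{F''}{j_-}\Bigr\}\,dx .
 \label{eq:cost}
\end{equation}
This functional is convex, and it equals the travel time when \eqref{eq:jerk} holds. Minimizing it under the speed and acceleration limits does not solve the replanning problem, however. Section~\ref{sec:example} gives a feasible task that needs $4$ time units, although the infimum of $\cost$ is below $3.55$.

Our main result is that this gap can always be closed without losing convexity. We construct a \emph{floor} $\Fl$ and a \emph{ceiling} $\Fc$ from the manoeuvres that brake as hard as possible and then release the brake as fast as possible. With the constraint $\Fl\le F\le\Fc$ added, the minimizer of $\cost$ satisfies \eqref{eq:jerk} and is globally time-optimal. This holds for every feasible initial speed and acceleration and every continuous positive upper speed limit, provided that the acceleration and jerk bounds are constant and the motion is forward and ends at rest. We know of no earlier exact convex formulation of this problem. Section by section, the contributions are:
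\begin{enumerate}
 \item[\ref{sec:braking}:] An explicit necessary and sufficient test for feasibility (Prop.~\ref{prop:feasible}), and the construction of the floor and the ceiling.
 \item[\ref{sec:pauses}:] Two results on motions that may pause while their acceleration changes. The ceiling excludes only suboptimal motions (Prop.~\ref{prop:ceiling}), and between the floor and the ceiling a fastest motion never pauses (Prop.~\ref{prop:nopause}).
 \item[\ref{sec:convex}:] The exact convex program and the uniqueness of the optimum (Thm.~\ref{thm:main}), with finite cone programs whose values converge to the minimum time from below (Prop.~\ref{prop:grid}).
 \item[\ref{sec:pacer}:] For a positive initial speed and no forced emergency stop, a proof that the optimal profile meets the hypotheses of PACER, so that the minimum time is attained by the uncertain plant (Cor.~\ref{cor:pacer}).
\end{enumerate}
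An example follows in Section~\ref{sec:example}, and earlier work is discussed in Section~\ref{sec:discussion}.

\section{Braking manoeuvres and feasibility}\label{sec:braking}

Fix a distance $S>0$, bounds $a_-<0<a_+$ and $j_-<0<j_+$, and a continuous speed limit $\bar v:[0,S]\to(0,\infty)$. Write $\Fm:=\frac12\bar v^2$ and $A:=\max\{a_+,-a_-\}$. The initial speed $v_0\ge0$ and acceleration $a_0\in[a_-,a_+]$ are arbitrary. Besides physical motions, we will need motions whose position and speed run on a slower clock than their acceleration:

\begin{definition}\label{def:motion}
A \emph{trajectory} is a Lipschitz map $(x,v,a)$ on a compact time interval, with $v\ge0$ and $a\in[a_-,a_+]$, such that almost everywhere
\begin{equation}
 \dot x=\theta v,\qquad \dot v=\theta a,\qquad \dot a=j
 \label{eq:dyn}
\end{equation}
for measurable $\theta\in[0,1]$ and $j\in[j_-,j_+]$. A \emph{relaxed motion} is a trajectory on $[0,T]$ from $(0,v_0,a_0)$ to $(S,0,0)$. It is a \emph{motion} if $\theta=1$, and a motion is \emph{feasible} if $v\le\bar v(x)$ throughout.
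\end{definition}

The \emph{replanning problem} is to find a feasible motion of least duration $T$.

Since $\frac{d}{dt}\frac12v^2=a\dot x$, every trajectory has an $A$-Lipschitz \emph{profile} $F$ with $F(x(t))=\frac12v(t)^2$. The one-sided derivatives $F'(y^-)$ and $F'(y^+)$ are the accelerations at the first and the last time at which $x=y$.

\begin{remark}
Discontinuous speed limits that are bounded away from zero are covered too. Replacing $\Fm$ by its largest $A$-Lipschitz minorant does not change the feasible motions.
\end{remark}

Most comparisons below use the two quantities
\begin{equation}
 E_J:=\tfrac12a^2-Jv,\qquad \dot E_J=a(j-\theta J),\qquad J\in\{j_-,j_+\}.
 \label{eq:E}
\end{equation}
On a \emph{$J$-arc}, meaning a trajectory with $\theta=1$ and $j=J$, $E_J$ is constant. On any interval $(t_1,t_2)$ where $a\ne0$, the speed is monotone and
\begin{equation}
 x(t_2)-x(t_1)=\int_{t_1}^{t_2}\frac{v\,|\dot v|}{\sqrt{2(E_J+Jv)}}\,dt .
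 \label{eq:compare}
\end{equation}
Thus, for the same change of speed, a trajectory with $E_J\ge c$ needs at most the distance needed by the $J$-arc with $E_J=c$. One with $E_J\le c$ needs at least that distance.

\subsection{Braking and releasing}

\emph{Hard braking} is the solution $(\xh,\vh,\ah)$ of \eqref{eq:dyn} from $(0,v_0,a_0)$ with $\theta=1$ and
\[
 \ah(t):=\max\{a_0+j_-t,\ a_-\}.
\]
Its speed peaks at $\tp:=\max\{0,-a_0/j_-\}$. It ends at $\tz:=\inf\{t\ge0:\vh(t)<0\}$, at the position $\xz:=\xh(\tz)$.

For $\tau\in[\tp,\tz]$, the manoeuvre $\man_\tau$ brakes hard until time $\tau$ and then applies the jerk $j_+$ until $a=0$ or $v=0$. Let $B_\tau$ be its profile and $[0,e_\tau]$ the domain of $B_\tau$. The part over $[r_\tau,e_\tau]$, with $r_\tau:=\xh(\tau)$, is its \emph{release arc}. On this arc,
\begin{equation}
 v=m_\tau+\frac{a^2}{2j_+},\quad t=T_\tau+\frac{a}{j_+},
 \qquad\text{where}\quad
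 m_\tau:=\vh(\tau)-\frac{\ah(\tau)^2}{2j_+},\quad T_\tau:=\tau-\frac{\ah(\tau)}{j_+}.
 \label{eq:release}
\end{equation}
All these quantities are continuous in $\tau$, and $B_\tau(x)$ is jointly continuous. Moreover, $r_\tau$ and $T_\tau$ are strictly increasing, and $m_\tau$ is strictly decreasing with $m_{\tz}\le0$. If $m_\tau\ge0$, the manoeuvre ends at time $T_\tau$ in the state $(e_\tau,m_\tau,0)$. If $m_{\tp}\ge0$, there is a unique $\te$ with $m_\te=0$, and we call $\man_\te$ the \emph{emergency stop}.

\begin{lemma}\label{lem:order}
Let $\tp\le\tau<\tau'\le\tz$. Then $B_{\tau'}\le B_\tau$ on their common domain, strictly for $x>r_\tau$. If $m_\tau\le0$, then also $e_{\tau'}<e_\tau$.
\end{lemma}
\begin{proof}
The manoeuvres agree until time $\tau$. Afterwards both slow down, and $E_{j_+}$ is strictly larger along $\man_{\tau'}$. By \eqref{eq:compare}, $\man_{\tau'}$ reaches each subsequent speed of $\man_\tau$ at a strictly smaller position. If $m_\tau\le0$, this includes the speed zero.
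\end{proof}

\begin{proposition}\label{prop:feasible}
A feasible motion exists if and only if
\begin{equation}
 m_{\tp}\ge0,\qquad e_\te\le S,\qquad B_\te\le\Fm\ \text{ on }[0,e_\te].
 \label{eq:test}
\end{equation}
Every motion satisfies $F\ge B_\te$ on $[0,e_\te]$, and
\begin{equation}
 a\ge-\sqrt{2j_+v}.
 \label{eq:viable}
\end{equation}
\end{proposition}
\begin{proof}
Consider any motion. Each maximal interval with $a<0$ ends with $a=0$, where $E_{j_+}\le0$, and $E_{j_+}$ is nondecreasing on it by \eqref{eq:E}. This gives \eqref{eq:viable}, and hence $m_{\tp}\ge0$ if $a_0\le0$. If $a_0>0$, then $m_{\tp}=\vh(\tp)>0$.

Next, $a\ge\ah$, so $v\ge\vh$, $x\ge\xh$ and $T\ge\tz$. For $t<\tp$ we have $a>0$, so $E_{j_-}$ is nondecreasing. By \eqref{eq:compare}, the motion then needs no more distance than hard braking to reach any speed up to the peak $\vh(\tp)$, so it lies on or above $B_{\tz}$. For $t\in[\tp,\tz]$ the same conclusion follows from $v\ge\vh$ and $x\ge\xh$, since $B_{\tz}$ decreases beyond $\xh(\tp)$. Thus $S\ge\xz$ and $F\ge B_{\tz}$ on $[0,\xz]$. In particular, $F\ge B_\te$ on $[0,r_\te]$.

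By \eqref{eq:viable}, $v^{3/2}+\frac32\sqrt{2j_+}\,x$ is nondecreasing along the motion. It is constant on the release arc of $\man_\te$. Therefore $S\ge e_\te$ and $F\ge B_\te$ on $[0,e_\te]$, which shows that \eqref{eq:test} is necessary. Conversely, under \eqref{eq:test}, the emergency stop followed by a sufficiently slow rest-to-rest move is feasible, because $\min\bar v>0$.
\end{proof}

We assume \eqref{eq:test} from now on.

\subsection{The floor and the ceiling}

Suppose that a release arc touches the speed limit. A motion following this arc is already releasing the brake at the maximal rate, so it must keep slowing down even if the limit rises again. The ceiling records this delayed effect of a restriction.

\begin{definition}\label{def:ceiling}
The \emph{floor} is $\Fl:=B_{\tz}$ on $[0,\xz]$ and $\Fl:=0$ beyond $\xz$. For $x\in[0,S]$, let $\hat\tau(x)$ be the largest $\tau\in[\tp,\tz]$ such that
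\begin{equation}
 \tau=0\qquad\text{or}\qquad B_\tau(y)\ge\Fm(y)\ \text{ for some }y\in[r_\tau,e_\tau]\cap[0,x],
 \label{eq:meet}
\end{equation}
with $\hat\tau(x):=-\infty$ if there is none. The \emph{ceiling} is
\[
 \Fc(x):=\begin{cases}
 \min\{\Fm(x),B_{\hat\tau(x)}(x)\},&\hat\tau(x)>-\infty\text{ and }x\le e_{\hat\tau(x)},\\
 \Fm(x),&\text{otherwise}.
 \end{cases}
\]
A relaxed motion is \emph{confined} if its profile satisfies $\Fl\le F\le\Fc$.
\end{definition}

In words, $\hat\tau(x)$ is the longest braking time whose release arc has met the speed limit by position $x$. The alternative $\tau=0$ is available only if $a_0\le0$, and accounts for braking already under way. Both bounds are obtained from the data and the explicit manoeuvres $\man_\tau$ alone.

The pairs $(x,\tau)$ satisfying \eqref{eq:meet} form a closed set. Hence $\hat\tau$ is well defined, nondecreasing and right-continuous. By Lemma~\ref{lem:order} and \eqref{eq:test}, $\hat\tau\le\te$. The lemma also gives $B_\tau\ge\Fl$ for all $\tau$, so every motion lies on or above the floor by Proposition~\ref{prop:feasible}. Finally, $\xz<S$: either $\tz=0$, or $m_{\tz}<0$ and then $\xz<e_\te$.

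\begin{lemma}\label{lem:under}
If $\tau\in[\tp,\tz]$ and $\tau\ge\hat\tau(x)$, then $B_\tau\le\Fc$ on $[0,\min\{x,e_\tau\}]$.
\end{lemma}
\begin{proof}
On $[0,r_\tau]$ we have $B_\tau=\Fl\le B_\te\le\Fm$. On the release arc up to $x$, the bound $B_\tau\le\Fm$ holds by definition if $\tau>\hat\tau(x)$, and by \eqref{eq:test} if $\tau=\te$. If $\tau=\hat\tau(x)<\te$, it follows by continuity from larger values of $\tau$. Lastly, $\hat\tau(y)\le\tau$ for $y\le x$, so $B_\tau(y)\le B_{\hat\tau(y)}(y)$ wherever both are defined.
\end{proof}

\section{Motions with pauses}\label{sec:pauses}

A \emph{pause} is a time interval of positive length on which $x$, and hence $v$, is constant. A pause with jerk $j_+$ or $j_-$ changes the acceleration as quickly as any trajectory can. This gives a way of removing surplus distance.

Suppose that a trajectory runs from $(0,v_0,a_0)$ to $(S+\delta,0,0)$, $\delta\ge0$, and that its profile $G$ satisfies $G(z)=G(z+\delta)$. Replace the piece between the positions $z$ and $z+\delta$ by such a pause, and translate the remainder back by $\delta$. We call this a \emph{cut at $z$}. It yields a relaxed motion of no greater duration, with profile $G$ on $[0,z]$ and $G(\cdot+\delta)$ on $[z,S]$.

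If $G(y)\le G(y+\delta)$ for some $y\in[0,S]$, then there is a first such point $z\in[y,S]$, because $G(S)\ge0=G(S+\delta)$. We call the cut there the \emph{first cut after $y$}. Its profile is at most $G(\cdot+\delta)$ on $[y,S]$.

\subsection{The ceiling excludes only suboptimal motions}

A feasible motion can exceed the ceiling by braking more than necessary and then accelerating through it (see Section~\ref{sec:example}). This always loses time:

\begin{proposition}\label{prop:ceiling}
If a feasible motion is not confined, then some confined relaxed motion is strictly faster.
\end{proposition}
\begin{proof}
Let $V:=\{x:F(x)>\Fc(x)\}$, which is nonempty. We show that 1) each violation is preceded by a dip in speed, 2) the same holds at $\sup V$, 3) this dip occurs later than the end of the corresponding manoeuvre, and 4) the manoeuvre can be substituted for it.

1) Let $z\in V$ and $\tau:=\hat\tau(z)$. Since $F\le\Fm$, we have $r_\tau\le z\le e_\tau$ and $F(z)>B_\tau(z)$. We claim that there is a time $t_1$ with
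\begin{equation}
 a(t_1)=0,\qquad v(t_1)\le m_\tau,\qquad x(t_1)\le z .
 \label{eq:dip}
\end{equation}
If $\tau=0$, put $y:=0$. Otherwise, let $y$ be the first point of $[r_\tau,z]$ with $F(y)\le B_\tau(y)$, which exists by \eqref{eq:meet}. Then $y>0$, and $F\ge B_\tau$ on $[0,y]$ because $F\ge\Fl$. In both cases $y<z$, and the motion passes $y$ with the speed of $\man_\tau$ and with $a\le B_\tau'(y)<0$.

Let $t_1$ be the next zero of $a$. Until then $E_{j_+}$ is nondecreasing, so $E_{j_+}\ge-j_+m_\tau$. This gives $v(t_1)\le m_\tau$ and, by \eqref{eq:compare}, $F\le B_\tau$ on $[y,\min\{x(t_1),e_\tau\}]$. Hence $x(t_1)<z$.

2) Let $z:=\sup V$. Take a nondecreasing sequence $z_n\in V$ converging to $z$, with $z_n\equiv z$ if $z\in V$, and let $\tau:=\lim\hat\tau(z_n)\le\te$. Passing to the limit in 1) along a subsequence, we obtain $r_\tau\le z\le e_\tau$, $B_\tau(z)\le F(z)$, and a time $t_1$ satisfying \eqref{eq:dip}. By Lemma~\ref{lem:under}, $B_\tau\le\Fc$ on each $[0,z_n]$. If $z\notin V$, then also $B_\tau(z)\le F(z)\le\Fc(z)$. Thus
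\begin{equation}
 B_\tau\le\Fc\quad\text{on }[0,z].
 \label{eq:Bunder}
\end{equation}

3) We show that $t_1>T_\tau$. Since $0=a(t_1)\ge\ah(t_1)$, we have $t_1\ge\tp$. If $t_1\le T_\tau$, then on $[0,t_1]$
\[
 a(t)\ge\max\{\ah(t),\,j_+(t-t_1)\}\ge\max\{\ah(t),\,j_+(t-T_\tau)\},
\]
and the last expression is the acceleration of $\man_\tau$. The speed of $\man_\tau$ decreases strictly to $m_\tau$ on $[\tp,T_\tau]$. So $v(t_1)\le m_\tau$ forces $t_1=T_\tau$, and forces the motion to equal $\man_\tau$ until then. By \eqref{eq:Bunder}, $V$ would then be empty.

4) The speed $w$ of $\man_\tau$ at $z$ satisfies $v(t_1)\le m_\tau\le w\le\sqrt{2F(z)}$. Hence there is a $t_2\ge t_1$ with $v(t_2)=w$ and $\delta:=z-x(t_2)\ge0$. Follow $\man_\tau$ up to $z$ and pause until $a=0$, which happens at time $T_\tau$ by \eqref{eq:release}. Continue the pause until $a=a(t_2)$, which takes at most $t_2-t_1$. Then follow the given motion from $t_2$ on, translated forward by $\delta$.

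This trajectory has duration at most $T-(t_1-T_\tau)<T$. Its profile $G$ satisfies $G(\cdot+\delta)=F$ on $[z,S]$ and $G(z)\le F(z)$, so we can make the first cut after $z$. The new profile equals $B_\tau$ on $[0,z]$ and is at most $F\le\Fc$ on $(z,S]$. At each $x>z$ it equals $F(x)$ or $F(x-\delta)$. Both are at least $\Fl(x)$, because $x-\delta\ge x(t_1)\ge\xh(\tp)$ and $\Fl$ is nonincreasing beyond $\xh(\tp)$. The new relaxed motion is therefore confined.
\end{proof}

\subsection{A fastest confined motion does not pause}

The next result is the core of the argument. Where $\theta<1$, we substitute an arc of constant jerk that takes less time but more distance, and remove the surplus distance elsewhere. This exchange can fail immediately after the initial braking, and the floor and the ceiling cover exactly that case.

\begin{proposition}\label{prop:nopause}
Every confined relaxed motion of least duration has $\theta=1$ almost everywhere.
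\end{proposition}
\begin{proof}
Fix such a relaxed motion, with profile $F$. We show that 1) it wastes no time, 2) it touches the braking part of the floor only during an initial phase, 3) it does not rise above the release arc that starts where this phase ends, 4) $E_J$ never rises and then falls while $a\neq0$, and 5) these facts exclude $\theta<1$.

\smallskip
1) Taking $\int\max\{\theta,j/j_+,j/j_-\}\,dt$ as a new time variable gives a relaxed motion with the same profile. By minimality,
\begin{equation}
 \max\{\theta,\ j/j_+,\ j/j_-\}=1\quad\text{almost everywhere}.
 \label{eq:full}
\end{equation}
Also by minimality, each pause has $j\equiv j_+$ or $j\equiv j_-$. In particular, a pause at an interior position produces a corner of $F$.

\smallskip
2) Suppose that $F(y)=\Fl(y)$ at $y=\xh(s)$, where $0<s\le\tz$. We claim that the relaxed motion equals hard braking on $[0,s]$. Since $F\ge\Fl$, it arrives at $y$ with $a\le\ah(s)$ and leaves with $a\ge\ah(s)$. It thus visits the state $(\xh,\vh,\ah)(s)$ at some time $t'$, and $t'\le s$ by minimality. Let $t_{\rm a}$ be the time at which $\ah$ reaches $a_-$.

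If $s\le t_{\rm a}$, then $a(t')=a_0+j_-s$ forces $t'=s$ and $a=\ah$ on $[0,s]$. Integrate $\dot v=\theta\ah$ forward from $0$ where $\ah\ge0$, and backward from $s$ where $\ah\le0$. This gives $v\le\vh$, and then $\int_0^s\theta v\,dt=\int_0^s\vh\,dt$ gives $\theta=1$.

If $s>t_{\rm a}$, then $F'\ge a_-=\Fl'$ between $\xh(t_{\rm a})$ and $y$, so $F=\Fl$ at $\xh(t_{\rm a})$ too. The claim thus holds up to $t_{\rm a}$. Losing the remaining speed by time $t'\le s$ forces $\theta a=a_-$ on $[t_{\rm a},s]$, which proves the claim.

Let $\xb=\xh(\tb)$ be the last point of $[0,\xz]$ at which $F=\Fl$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
 \item the relaxed motion equals hard braking on $[0,\tb]$, and $F>\Fl$ on $(\xb,\xz]$;
 \item a pause starting at $\tb$ has $j=j_+$;
 \item if $a(\tb)>0$, then $E_{j_-}\le E_{j_-}(\tb)$ holds on no right neighbourhood of $\tb$;
 \item $a=\ah$ holds on no right neighbourhood of $\tb$.
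\end{enumerate}
We have proved (a), and (b) follows from $F'(\xb^+)\ge\ah(\tb)$. If (c) or (d) fails, then by (b) no pause starts at $\tb$, so $x(t)>\xb$ for $t>\tb$. If (c) fails, \eqref{eq:compare} gives $F\le\Fl$ just beyond $\xb<\xz$, contradicting (a).

Suppose that (d) fails. Where $j=j_-$ we have $\dot E_{j_-}=aj_-(1-\theta)$, so (c) excludes $a(\tb)>0$. Hence $a<0$ just after $\tb$. Since $x$ advances, $v(\tb)>0$ and $\xb<\xz$. Now either $a=a_-$, or $j=j_-$ and $E_{j_-}$ is nondecreasing. In both cases $F\le\Fl$ just beyond $\xb$, again contradicting (a).

\smallskip
3) We claim that there is no $t_2>\tb$ such that
\begin{equation}
 a<0\ \text{ and }\ E_{j_+}\le E_{j_+}(\tb)\ \text{ on }[\tb,t_2],\qquad E_{j_+}(t_2)<E_{j_+}(\tb).
 \label{eq:rise}
\end{equation}
Suppose there is, and put $\tau:=\tb$. Let $[\tb,t_3]$ be the maximal interval on which $E_{j_+}$ is constant, and let $x_3:=x(t_3)$. On this interval $j=\theta j_+$, so $\theta=1$ by \eqref{eq:full}. The relaxed motion thus equals $\man_\tau$ until $t_3<t_2$.

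If $v(t_3)>0$, then $x_3<\min\{e_\tau,S\}$, and
\begin{equation}
 F(z)>B_\tau(z)\quad\text{for points $z>x_3$ arbitrarily close to }x_3 .
 \label{eq:above}
\end{equation}
Indeed, a pause starting at $t_3$ has $j=j_+$ by \eqref{eq:rise}, which gives \eqref{eq:above}. Without such a pause, \eqref{eq:compare} gives $F\ge B_\tau$ just beyond $x_3$, and equality on a right neighbourhood would keep $E_{j_+}$ constant beyond $t_3$.

Suppose first that $\hat\tau(x_3)\ge\tau$. Then $\tau\le\te$, so $v(t_3)>0$ by \eqref{eq:release}. If $\hat\tau(x_3)>\tau$, then \eqref{eq:meet} and Lemma~\ref{lem:order} give a point $y\le x_3$ with $\Fm(y)<B_\tau(y)=F(y)$, which is impossible. So $\hat\tau(x_3)=\tau$. By right-continuity, all $x>x_3$ close to $x_3$ satisfy $x\le e_{\hat\tau(x)}$, and thus $\Fc(x)\le B_{\hat\tau(x)}(x)\le B_\tau(x)$. This contradicts \eqref{eq:above}.

Suppose instead that $\hat\tau(x_3)<\tau$. Then $\tau>\tp$, since $\tau=\tp$ and $a(\tb)<0$ would give $\tau=0\le\hat\tau(x_3)$. We release the brake slightly earlier. For $\tau'<\tau$ close to $\tau$, there is a point $z$ with
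\[
 x_3<z\le\min\{e_{\tau'},S\},\qquad \hat\tau(z)\le\tau',\qquad B_{\tau'}(z)\le F(z).
\]
If $v(t_3)>0$, take a fixed $z$ close to $x_3$ from \eqref{eq:above}. If $v(t_3)=0$, then $x_3=e_\tau$ and $\tau>\te$, and we take $z=e_{\tau'}$, where $B_{\tau'}$ vanishes. In both cases the bound on $\hat\tau(z)$ follows from right-continuity.

Since $B_{\tau'}(r_\tau)>F(r_\tau)$, there is a first $y\in(r_\tau,z]$ with $B_{\tau'}(y)=F(y)$. The relaxed motion arrives there at a time $t_4$ with $a(t_4)\ge B_{\tau'}'(y^-)$. Following $\man_{\tau'}$ up to $y$ and then pausing with jerk $j_+$ reaches the same state at time
\[
 T_{\tau'}+a(t_4)/j_+<T_\tau+a(t_4)/j_+\le t_4 ,
\]
where the last inequality holds because $t-a/j_+$ is nondecreasing. The substituted piece lies between the floor and the ceiling by Lemma~\ref{lem:under}. This contradicts minimality and proves the claim.

\smallskip
4) We claim that, if $\tb\le s_1<s_2$ and $a\ne0$ on $[s_1,s_2]$, then for $J\in\{j_-,j_+\}$,
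\begin{equation}
 E_J\le\max\{E_J(s_1),E_J(s_2)\}\quad\text{on }[s_1,s_2].
 \label{eq:nobump}
\end{equation}
Suppose not. Let $M$ be the maximum of $E_J$ on $[s_1,s_2]$, first attained at $t_M$. For $c<M$ close to $M$, let $(t_1,t_2)\subset(s_1,s_2)$ be the component of $\{E_J>c\}$ containing $t_M$. Then $t_1\uparrow t_M$ as $c\uparrow M$.

The $J$-arc with $E_J=c$ joins $(v,a)(t_1)$ to $(v,a)(t_2)$ within the acceleration bounds. Its duration is
\[
 0\le\frac{2(v(t_2)-v(t_1))}{a(t_1)+a(t_2)}=\frac{a(t_2)-a(t_1)}{J}<t_2-t_1 .
\]
The last inequality is strict because $j\equiv J$ would make $E_J$ monotone on $[t_1,t_2]$. Started at $x(t_1)$, the arc has speed $v(t)$ at the position $x(t)+\delta(t)$, where by \eqref{eq:compare}
\begin{equation}
 \delta(t):=\int_{t_1}^{t}\Bigl(\frac{|a|}{\sqrt{2(c+Jv)}}-1\Bigr)\dot x\,ds,
 \qquad 0\le\delta(t)\le\varepsilon_c\,(x(t)-x(t_1)).
 \label{eq:delta}
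\end{equation}
Here $\delta(t)$ is nondecreasing, and $\varepsilon_c\to0$ as $c\uparrow M$, since $|a|$ is bounded away from zero. Put $\delta:=\delta(t_2)$, and $\delta(t):=\delta$ for $t>t_2$.

Substituting the arc and translating the remainder gives a strictly faster trajectory to $(S+\delta,0,0)$. Call its profile $G$. If $\delta=0$, then $G=F$ and minimality is contradicted. Otherwise we remove the surplus $\delta$ without adding time or losing confinement. There are three cases, and in each we take $c$ sufficiently close to $M$.

\emph{Case i: $a>0$ on $[s_1,s_2]$.} Here $G\le F$ on $[0,x(t_2)]$, and $G(\cdot+\delta)=F$ on $[x(t_2),S]$. The first cut after $x(t_2)$ therefore gives a profile that is at most $F$. It remains to show that $G\ge\Fl$. There is a $\gamma>0$, independent of $c$, with
\[
 F(x)-\Fl(x)\ge\gamma(x-\xb)\quad\text{for }x(t_1)\le x\le\xz .
\]
If $x(t_M)>\xb$, this follows from (a). If $x(t_M)=\xb$, it follows from (a) and (b), since then $F'(\xb^+)>\ah(\tb)$. For $A\varepsilon_c\le\gamma$, \eqref{eq:delta} now gives
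\[
 \Fl(x(t)+\delta(t))\le F(x(t))=G(x(t)+\delta(t)),\qquad t\ge t_1 ,
\]
the left side being zero when $x(t)>\xz$.

In the other two cases $a<0$ on $[s_1,s_2]$. Then
\begin{equation}
 j\not\equiv j_+\quad\text{on }[\tb,t_M],
 \label{eq:notplus}
\end{equation}
since otherwise $E_J$ would be nonincreasing on $[s_1,t_M]$ by \eqref{eq:E}. In particular, $x(t_M)>\xb$ by (b).

\emph{Case ii: $a<0$ on $[s_1,s_2]$, and $F(z_1)<F(z_2)$ for some $\xb<z_1<z_2<x(t_M)$.} We have $G=F$ on $[0,x(t_1)]$. For small $\delta$, the function $G(\cdot+\delta)-G$ therefore has a positive integral over $[z_1,z_2]$. It is nonpositive at $x(t_1)$. Cut at its last zero in $[z_1,x(t_1)]$.

The new profile is at most $F$ on $[0,x(t_1)]$ by the choice of the cut. It is at most $F$ on $[x(t_1),x(t_2)]$ because $\delta(t)\le\delta$ and the arc is descending. It differs from $F$ only on $[z_1,x(t_2)]$, and by at most $A\delta$. By (a), it lies above the floor for small $\delta$.

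\emph{Case iii: $a<0$ on $[s_1,s_2]$, and $F$ is nonincreasing on $[\xb,x(t_M)]$.} We gain the distance by braking harder before $t_1$. No pause starts at $\tb$: by (b), it would give \eqref{eq:rise} if $a(\tb)<0$, and $F'(\xb^+)>0$ otherwise. For $[p,s]\subset[\tb,t_M]$, define on $[p,s]$
\[
 \tilde a_{p,s}(t):=\max\{a(p)+j_-(t-p),\ a_-,\ a(s)+j_+(t-s)\}\le a(t).
\]
This function obeys the jerk bounds and agrees with $a$ at $p$ and $s$. By (d) and \eqref{eq:notplus}, $\tilde a_{\tb,t_M}\not\equiv a$. By continuity, we can fix $\tb<p<\bar s<t_M$ with $\tilde a_{p,\bar s}\not\equiv a$. Note that $x(p)>\xb$.

For $s\in[p,\bar s]$, replace $a$ on $[p,s]$ by $\tilde a=\tilde a_{p,s}$. Replace $\theta$ by $\tilde\theta:=\dot v/\tilde a$ where $\tilde a<0$, and by $\tilde\theta:=0$ elsewhere. Since $\dot v\le0$, we have $0\le\tilde\theta\le\theta$ and $\tilde\theta\tilde a=\dot v$. The new piece thus has the same duration and the same speed $v(t)$, and it is shorter by
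\[
 \ell(s):=\int_p^s(\theta-\tilde\theta)\,v\,dt .
\]
As $\tilde a$ has at most two zeros, $\ell$ is continuous by dominated convergence, and $\ell(p)=0$. Moreover, $\ell(\bar s)>0$. Otherwise, a component of $\{\tilde a_{p,\bar s}<a\}$ would be a pause. On it, $a$ would change at a maximal rate by 1), so $\tilde a_{p,\bar s}$, having the same end values, would equal $a$.

For $c$ close to $M$ we have $t_1>\bar s$ and can choose $s$ with $\ell(s)=\delta$. Make both substitutions. The result is a relaxed motion that, between $x(p)$ and $x(t_2)$, attains each speed $v(t)$ at a position in $[x(t)-\delta,x(t)]$, and whose profile is unchanged elsewhere. Since $F$ is nonincreasing on $[x(p),x(t_2)]$, the new profile lies between $F-A\delta$ and $F$. By (a), it is confined for small $\delta$.

Each case contradicts minimality, so \eqref{eq:nobump} holds.

\smallskip
5) Suppose that $\theta<1$ on a set of positive measure. By \eqref{eq:full}, $j\in\{j_-,j_+\}$ almost everywhere on this set, and hence $a\ne0$ almost everywhere on it. So there are $t^*>\tb$ and $J\in\{j_-,j_+\}$ with
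\[
 \dot E_J(t^*)=a(t^*)\,J\,(1-\theta(t^*))\ne0 .
\]
Let $(t^-,t^+)$ be the component of $\{t>\tb:a(t)\ne0\}$ containing $t^*$. Then $a(t^+)=0$.

If $aJ>0$ on this component, then $Jv$ is nondecreasing, so $E_J(t^+)=-Jv(t^+)<E_J(t^*)$. Since $\dot E_J(t^*)>0$, this violates \eqref{eq:nobump} for $s_1=t^*$ and $s_2$ close to $t^+$.

If $aJ<0$, choose $t_2\in(t^*,t^+)$ with $E_J(t_2)<E_J(t^*)$. Letting $s_1\downarrow t^-$ in \eqref{eq:nobump} gives $E_J\le E_J(t^-)$ on $[t^-,t_2]$, with strict inequality at $t_2$. Now $-Jv$ is nondecreasing, so $a(t^-)=0$ would give $E_J(t^-)<E_J(t^*)$. Therefore $t^-=\tb$ and $a(\tb)\ne0$. If $a>0$ and $J=j_-$, this contradicts (c). If $a<0$ and $J=j_+$, it contradicts 3).
\end{proof}

\section{Exact replanning via convex optimization}\label{sec:convex}

With $\cost$ as in \eqref{eq:cost} and $1/\sqrt0:=\infty$, consider the program
\begin{subequations}\label{eq:program}
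\begin{align}
 \min_{F\in W^{2,1}(0,S)}\quad&\cost(F)\\
 \text{s.t.}\quad&F(0)=\tfrac12v_0^2,\quad F'(0)=a_0,\quad F(S)=F'(S)=0,\\
 &a_-\le F'\le a_+,\qquad \Fl\le F\le\Fc .
\end{align}
\end{subequations}
Its objective is convex and its constraints are affine in $F$. The two preceding propositions now combine into the main result.

\begin{theorem}[Exact replanning]\label{thm:main}
Let $S>0$, $a_-<0<a_+$ and $j_-<0<j_+$ be constants, let $\bar v$ be continuous and positive on $[0,S]$, and let $v_0\ge0$ and $a_0\in[a_-,a_+]$. Suppose that a feasible motion exists or, equivalently, that \eqref{eq:test} holds. Then:
\begin{enumerate}[label=\roman*),itemsep=0pt]
 \item there is exactly one feasible motion of least duration $T^\star$;
 \item the convex program \eqref{eq:program} has exactly one minimizer $F^\star$;
 \item $F^\star$ is the profile of that motion. In particular, it satisfies the jerk limit \eqref{eq:jerk} almost everywhere, and
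 \[
  T^\star=\cost(F^\star)=\int_0^S\frac{dx}{\sqrt{2F^\star}} .
 \]
\end{enumerate}
\end{theorem}
\begin{proof}
We 1) identify the optimal motions with the fastest confined relaxed motions, 2) identify their profiles with the minimizers of \eqref{eq:program}, and 3) prove uniqueness.

1) Confined relaxed motions exist by Proposition~\ref{prop:ceiling}. A minimizing sequence of them is uniformly Lipschitz. Along a subsequence, the states and the profiles converge uniformly and $(\theta,j)$ converges weakly$^*$. Since \eqref{eq:dyn} is linear in $(\theta,j)$ and confinement is a pointwise bound on the profile, the limit is a confined relaxed motion of least duration, say $T^\star$.

By Proposition~\ref{prop:nopause}, every such minimizer is a motion, and it is feasible since $\Fc\le\Fm$. By Proposition~\ref{prop:ceiling}, every feasible motion takes at least $T^\star$, and takes longer if it is not confined. The optimal feasible motions are thus exactly the fastest confined relaxed motions.

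2) Let $F\in W^{2,1}$ be nonnegative, with $a_-\le F'\le a_+$ and $\cost(F)<\infty$. Let $\rho$ be the integrand in \eqref{eq:cost}. Invert $t=\int_0^x\rho$, and set
\begin{equation}
 v:=\sqrt{2F(x)},\qquad a:=F'(x),\qquad \theta:=\frac{1}{\rho v},\qquad j:=\frac{F''}{\rho}.
 \label{eq:lift}
\end{equation}
The function $\sqrt{2F}$ is absolutely continuous, as $1/\sqrt{2F}$ is integrable. Hence \eqref{eq:lift} is a trajectory with profile $F$ and duration $\cost(F)$. It follows that $\cost\ge T^\star$ on the feasible set of \eqref{eq:program}.

Conversely, along a motion, $a=j=0$ almost everywhere on $\{v=0\}$, and this set covers no distance. Changing variables on $\{v>0\}$ shows that the profile lies in $W^{2,1}$, with $F'=a$ and $F''=j/v$, and that $\cost(F)$ is the measure of $\{v>0\}$. The profile of an optimal motion therefore minimizes \eqref{eq:program}, with value $T^\star$, and such a motion has $v>0$ almost everywhere. In turn, \eqref{eq:lift} maps every minimizer to a fastest confined relaxed motion. This has $\theta=1$, that is, $\rho=1/\sqrt{2F}$.

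3) The minimizers form a convex set. On it, the strictly convex functional $\int dx/\sqrt{2F}$ has the constant value $T^\star$, so the set is a single point. The optimal motion is recovered from it by $t=\int_0^xdy/\sqrt{2F^\star(y)}$.
\end{proof}

\subsection*{Finite programs}

Let $h:=S/N$ and $x_i:=ih$. Put $h_0=h_N:=h/2$ and $h_i:=h$ otherwise. For nodal values $F_0,\dots,F_N$, let $p_i:=(F_i-F_{i-1})/h$ for $1\le i\le N$, with $p_0:=a_0$ and $p_{N+1}:=0$. Consider
\begin{equation}
 \begin{aligned}
 \cost_N:=\min\quad&\sum_{i=0}^N\max\Bigl\{\frac{h_i}{\sqrt{2(F_i+Ah)}},\ \frac{p_{i+1}-p_i}{j_+},\ \frac{p_{i+1}-p_i}{j_-}\Bigr\}\\
 \text{s.t.}\quad&F_0=\tfrac12v_0^2,\quad F_N=0,\quad a_-\le p_i\le a_+,\quad\Fl(x_i)\le F_i\le\Fc(x_i).
 \end{aligned}
 \label{eq:grid}
\end{equation}
As in \cite{cl}, this can be written as a second-order cone program with $O(N)$ variables.

\begin{proposition}\label{prop:grid}
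Under the hypotheses of Theorem~\ref{thm:main}, \eqref{eq:grid} is feasible and $\cost_N\le T^\star$ for every $N$. As $N\to\infty$, $\cost_N\to T^\star$, and any minimizers satisfy $\max_i|F_i-F^\star(x_i)|\to0$.
\end{proposition}
\begin{proof}
The samples $F_i=F^\star(x_i)$ are feasible. With $\phi_i$ the piecewise linear hat functions, they satisfy $p_{i+1}-p_i=\int\phi_i(F^\star)''\,dx$, and $F^\star\le F_i+Ah$ on the support of $\phi_i$. By \eqref{eq:jerk}, the $i$th term is at most $\int\phi_i/\sqrt{2F^\star}\,dx$. Summing gives $\cost_N\le T^\star$.

Given a minimizer, let $G_N(0):=\frac12v_0^2+3Ah$, and let $G_N'$ pass linearly from $p_i$ to $p_{i+1}$ over the cell $[x_i-\frac h2,x_i+\frac h2]\cap[0,S]$. At every midpoint between nodes, $G_N-3Ah$ differs from the linear interpolant of the $F_i$ by $\frac h4(p_0-p_1)$. Hence $F_i+Ah\le G_N\le F_i+5Ah$ on the $i$th cell, and $\cost(G_N)\le\cost_N$.

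Apply \eqref{eq:lift} to $G_N$. As in the proof of Theorem~\ref{thm:main}, every subsequence has a further subsequence along which these trajectories converge to a relaxed motion. Its duration is at most $\liminf\cost_N$ along that subsequence, and its profile $F=\lim G_N$ satisfies $F\ge\Fl$.

To see that $F\le\Fc$, note that $\limsup_{y\uparrow x}\Fc(y)\le\Fc(x)$ for $x>0$. This is clear if $\Fc(x)=\Fm(x)$. Otherwise $\hat\tau(x)$ satisfies \eqref{eq:meet} already before $x$, so $\hat\tau$ is constant on a left neighbourhood of $x$. Approaching $x$ by nodes from the left gives $F(x)\le\Fc(x)$, while $F(0)=F^\star(0)$. The limit is thus confined and takes at most $T^\star$, so it is the optimal motion.
\end{proof}

\section{Execution under an unknown gain and load}\label{sec:pacer}

To be used by PACER, a profile must not vanish before the target, and the finite-time result of \cite{pacer} requires it to end with an exact power law. Program \eqref{eq:program} imposes neither property. Both hold nevertheless when $\hat\tau(S)<\te$, that is, when neither the initial state nor the speed limit forces the emergency stop.

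\begin{proposition}\label{prop:shape}
In the setting of Theorem~\ref{thm:main}, let $v_0>0$ and $\hat\tau(S)<\te$. Then $F^\star>0$ on $[0,S)$, and near $x=S$,
\[
 \sqrt{2F^\star(x)}=\kappa\,(S-x)^{2/3},\qquad\kappa:=(9j_+/2)^{1/3}.
\]
\end{proposition}
\begin{proof}
We use two standard facts about the triple integrator without state constraints \cite{pontryagin}. Its time-optimal transfers are unique, and locally time-optimal ones are bang-bang with at most two switches.

Let $v(t_1)=0$ along the optimal motion. Then $a(t_1)=0$, so the speed limit and the acceleration bounds are inactive near $t_1$. The zero is isolated. Indeed, between two sufficiently close zeros, the unconstrained rest-to-rest optimum (with jerk $j_+,j_-,j_+$) is feasible and must therefore be used, and it has $v>0$ in its interior.

On either side of $t_1$, then, no state constraint is active, and the jerk is bang-bang with at most two switches. Close to $t_1$ it is constant on each side, and $v>0$ forces the value $j_+$. For $t_1=T^\star$ this gives the stated power law.

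Suppose that $t_1<T^\star$. For small $s$, the piece on $[t_1-s,t_1+s]$ has length $j_+s^3/3$ and end speeds $j_+s^2/2$. A symmetric $j_+$-arc of duration $2\lambda s$ with the same end speeds has length $j_+s^3(\lambda-\frac23\lambda^3)$. The two lengths agree for $\lambda=(\sqrt3-1)/2$. Substitute this arc, with a pause of jerk $j_+$ at each end. The jerk is $j_+$ throughout, so the duration is unchanged.

The ceiling is bounded away from zero because $\hat\tau(S)<\te$. The floor vanishes near $x(t_1)$, since $x(t_1)\ge e_\te>\xz$ by Proposition~\ref{prop:feasible}. For small $s$ we have thus found a fastest confined relaxed motion with pauses, contradicting Proposition~\ref{prop:nopause}.
\end{proof}

Now let $q:=x-S$, and consider the plant $\ddot q=bu+d(t,q,\dot q)$ of \cite{pacer}. The constant $b$ is unknown and lies in a known interval $[\underline b,\bar b]\subset(0,\infty)$. The load $d$ is locally absolutely continuous in $t$ and locally Lipschitz in $(q,\dot q)$, uniformly in $t$, with $d(t,0,0)$ and $\partial d/\partial t$ bounded. Write $\spow{s}{r}:=|s|^r\sgn s$. With the super-twisting rejection loop, PACER is
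\begin{equation}
 u=k-\sqrt L\,\mu\spow{\dot q-\eta}{1/2}+\zeta,\qquad
 \dot\eta=k,\qquad
 \dot\zeta=-\tfrac12L\mu_0(\mu-\mu_0)\sgn(\dot q-\eta),
 \label{eq:pacer}
\end{equation}
where $\mu>\mu_0>0$. Its \emph{rejection error} is $\bigl(\dot q-\eta,\ \zeta+((b-1)k+d)/b\bigr)$. For a velocity profile $f$, take
\begin{equation}
 k(q,\dot q):=\bigl(\tfrac12f^2\bigr)'(q)+\beta\spow{f(q)-\dot q}{1/2}.
 \label{eq:k}
\end{equation}
We use \cite[Prop.~3, case b)]{pacer} with exponent $\frac23$. In this setting its hypotheses are:
\begin{enumerate}[label=(H\arabic*),itemsep=0pt]
 \item $f$ is continuous, $qf(q)<0$ for $q\ne0$, and $f^2$ is $\mathcal C^1$ with a derivative that is locally Lipschitz away from $0$;
 \item $f(q)=-\kappa\spow{q}{2/3}$ near $0$, and $\beta>\frac23\kappa^{3/2}$;
 \item $qk(q,0)<0$ for $q\ne0$, and $\int_0^qk(r,0)\,dr\to-\infty$ as $|q|\to\infty$.
\end{enumerate}
It states that, if $|\dot q(0)|\le|f(q(0))|$ and the rejection error is initially zero, then the error stays zero along every Filippov solution, for all $L$ above a threshold independent of $b$.

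Under the hypotheses of Proposition~\ref{prop:shape}, set $f(q):=\sqrt{2F^\star(q+S)}$ on $[-S,0]$ and $f(q):=-\kappa q^{2/3}$ for $q>0$. To the left of $-S$, let the slope of $\frac12f^2$ pass linearly from $a_0$ to $0$, over an interval short enough to keep $f>0$, and continue $f$ as a constant.

\begin{corollary}\label{cor:pacer}
Let the hypotheses of Proposition~\ref{prop:shape} hold, and let $\beta>\sqrt{2j_+}$. Suppose that, at time $0$, the controller \eqref{eq:pacer} has zero rejection error, with $q=-S$, $\dot q=v_0$ and $k=a_0$. Switch to \eqref{eq:k} with the profile $f$ above, retaining $\eta$ and $\zeta$. Then there is an $L^\star$, which may depend on the plan but not on $b$, such that for $L\ge L^\star$ the input is continuous at the switch and the plant performs the optimal motion of Theorem~\ref{thm:main} exactly. In particular, it respects all three limits and arrives at time $T^\star$.
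\end{corollary}
\begin{proof}
Proposition~\ref{prop:shape} and \eqref{eq:jerk} give (H1). They also give (H2), since $\frac23\kappa^{3/2}=\sqrt{2j_+}$. By \eqref{eq:viable} and the choice of the extension,
\[
 -\sgn(q)\,k(q,0)\ge\bigl(\beta-\sqrt{2j_+}\bigr)|f(q)|^{1/2},
\]
which gives (H3). The initial conditions in \eqref{eq:program} make $k$ continuous at the switch, and hence also $u$ and the rejection error. The error therefore stays zero, so $\ddot q=k$. While $q<0$, the deviation $\sigma:=f(q)-\dot q$ obeys $\dot\sigma=-f'(q)\sigma-\beta\spow{\sigma}{1/2}$, with $f'$ locally bounded and $\sigma(0)=0$. Gr\"onwall's inequality for $\sigma^2$ gives $\sigma\equiv0$.
\end{proof}

Note that the condition on $\beta$ involves only the jerk bound, so one feedback map serves all these plans. Note also that time-optimality selects the exponent $\frac23$, which is the smallest one covered by \cite[Prop.~3]{pacer}.

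\section{Example: A late speed restriction}\label{sec:example}

Take $j_\pm=\pm1$ and $a_\pm=\pm1$. A vehicle cruises at its speed limit, with $v_0=1$ and $a_0=0$, towards a target at $S=\frac54$. It then learns that the limit drops to $\frac12$ from $x=\frac56$ on. The equivalent continuous limit is
\[
 \Fm(x)=\min\bigl\{\tfrac12,\ \tfrac18+\max\{0,\tfrac56-x\}\bigr\}.
\]

\textbf{1) With the ceiling:} The emergency stop has $\te=1$. It passes through $(\frac56,\frac12,-1)$ at time $1$ and comes to rest at $x=1$ at time $2$, so \eqref{eq:test} holds. Its release arc meets the limit at $\frac56$, whence $\Fc=B_1$ on $[\frac56,1]$ and $\Fc(1)=0$. The restriction to half speed thus forces a full stop. No stop from unit speed takes less than $2$, and the remaining rest-to-rest move over the distance $\frac14$ takes $(32\cdot\frac14)^{1/3}=2$. Hence $T^\star=4$. This also shows that the condition $\hat\tau(S)<\te$ cannot be dropped from Proposition~\ref{prop:shape}.

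\textbf{2) Without the ceiling:} Brake hard for one time unit, and pause at $x=\frac56$ for one more to bring $a$ to zero. Then cruise at speed $\frac12$, and finish with the fastest stop, which takes the time $\sqrt2$ and the distance $\sqrt2/4$. This relaxed motion lies between $\Fl$ and $\Fm$, and its duration is
\[
 1+1+\bigl(\tfrac56-\tfrac{\sqrt2}{2}\bigr)+\sqrt2<3.55 .
\]
Rounding its corner just to the right of $\frac56$ gives $W^{2,1}$ profiles within the same bounds and with arbitrarily close cost. So if $\Fc$ is replaced by $\Fm$, program \eqref{eq:program} is inexact, with or without the floor.

\textbf{3) A feasible motion above the ceiling:} Now take $a_0=-1$ and $v_0=\frac12+m$ with $m>0$ small, a high speed limit and a distant target. Then $\hat\tau\equiv0$, and the ceiling allows only the speed $m$ at $e_0=\frac16+m$. The emergency stop ends earlier, at $\frac16+\frac m2+O(m^2)$. Restarting from there with full jerk is feasible, and passes $e_0$ with a speed of order $m^{2/3}$, which exceeds $m$. Program \eqref{eq:program} thus omits some feasible motions, while it admits profiles that violate the jerk limit. It is neither a relaxation nor a restriction of the replanning problem, but it has the same solution.

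\section{Discussion and related work}\label{sec:discussion}

The closest earlier work is \cite{cl}, to which the objective \eqref{eq:cost} and its cone representation are due. That paper proves exactness of its sampled relaxation under additional assumptions and conjectures it in general. The relaxation has since been used to certify solutions of sampled multi-joint problems \cite{fast}. The new elements here are the floor and the ceiling, which handle a moving initial state, and the exactness proof in continuous position. For a start from rest the two bounds add nothing to $0\le F\le\Fm$, so Theorem~\ref{thm:main} also shows that the continuous form of their relaxation is exact in that case. We make no claim about exactness on a fixed grid. In particular, Proposition~\ref{prop:grid} gives lower bounds and convergence, but not jerk feasibility for finite $N$.

Other approaches to jerk-limited planning along a path include sequential convex programming \cite{debrouwere,sequential} and the concatenation of extremal jerk arcs \cite{pham}. Online trajectory generation \cite{kroger,ruckig} and explicit switching surfaces \cite{wang} handle arbitrary initial states under bounds that do not vary with position. The manoeuvres $\man_\tau$ are familiar from that literature. Here they are used to build constraints, and the convex program determines the switching structure.

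Allowing pauses is a form of the graph completion used in impulsive control \cite{bressan}. Proving that a slack variable is inactive at the optimum is the theme of lossless convexification \cite{acikmese}, where the usual tool is the maximum principle. The exchange argument of Proposition~\ref{prop:nopause} uses no multipliers, and so needs no assumption on how often, or on what set, the speed limit is active.

The result has limits. The proof translates pieces of a trajectory along the path, which requires acceleration and jerk bounds that do not depend on position. Joint-wise jerk limits along a curved path are therefore not covered. The proof also lowers profiles and compares only durations, so the lower speed limit and the general convex costs allowed in the planner of \cite{pacer} are not covered either. Finally, the first cut relies on the motion ending at rest, and we have not treated transfers between two moving states.

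\section{Conclusion}

Under constant acceleration and jerk bounds and a continuous positive upper speed limit, the fastest forward motion from any feasible state to rest at a target is unique, and its profile solves one convex program. The moving initial state is accounted for by two explicit pointwise bounds. For a positive initial speed and no forced emergency stop, PACER with a converged rejection loop and a sufficiently large gain follows this profile exactly, so the unknown gain and load cost no time.

\end{document}
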